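# Belief Revision without Memory Is Universal

Claude

*Autonomous unpublished manuscript*

People keep their conclusions much longer than their evidence. A speaker who knows that a verb is irregular cannot list the sentences that taught her so. A student takes over a theory without the experiments that defeated its rivals. Classical AGM belief revision (Alchourrón, Gärdenfors & Makinson, 1985) describes just such an agent: her new theory is a function of her old theory and one new sentence. Can she be relied upon to find the truth?

Two lines of research bear on this question. The first compares revision policies by their learning power (Kelly, 1999; Martin & Osherson, 1997). Our starting point is Gierasimczuk (2010, Chapter 4), developed further by Baltag, Gierasimczuk & Smets (2019). There conditioning and lexicographic revision are shown to be *universal*: from a suitable prior they identify everything that is identifiable in the limit in the sense of Gold (1967). Minimal revision is not universal, and its failure is attributed to its strong conservatism. Baltag, Gierasimczuk & Smets (2016) extended the result for conditioning to all solvable inductive problems, and Baccini et al. (2025) found restricted settings in which minimal revision succeeds. Both universal policies record every observation in the plausibility state. This agrees with the view of Darwiche & Pearl (1997) that iterated revision needs more than a belief set.

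The second line studies learners that retain only their last conjecture. They are weaker than unrestricted learners, but the difference disappears when every datum recurs (Osherson, Stob & Weinstein, 1986). That theorem, however, writes past data into the *name* of the conjecture. It does not apply to an agent who has only the content of her beliefs. Recent positive results without such padding concern finite classes, and walk through a list in which subsets come first (Flammarion et al., 2026; for approximate identification, Kleinberg et al., 2026). We will see that such a list can fail on an infinite class.

In this paper we show that, when evidence recurs, beliefs are all the memory an AGM agent needs. We introduce a strongly conservative policy called *rotation* and prove the following.

1. Every solvable inductive problem is solved on recurrent streams by rotation from a suitable prior. From that prior, rotation is an AGM revision function on theories (Theorem 3.2).
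2. For identification, ordinary propositional theories suffice (Theorem 4.2). We also determine when a well-founded prior suffices (Theorem 4.3).
3. With positive and negative data, memory-free AGM learners remain universal in the presence of finitely many errors (Theorems 5.1 and 5.2).
4. Agents who tell one another only their current beliefs converge, on every strongly connected network, to the beliefs warranted by their pooled data. With enough witnesses they do so despite persistent liars (Theorem 6.2).

Two considerations motivate these results.

**What Reliability Requires** A comparison of policies should say which of their features matter. The failure of minimal revision suggests that a reliable agent must register even the observations she expected. Our results show that such a record is needed only for evidence that never comes again. Under independent sampling, for example, it adds no learning power.

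**Knowledge by Testimony** An agent whose whole state is her belief can hand an inquiry to someone else just by saying what she believes. Memory-free learning therefore leads to the multi-agent extension asked for by Gierasimczuk (2010, Section 4.7). Gierasimczuk & Skafte (2026) approach that extension by merging the agents' plausibility spaces. Here the agents share a prior, and exchange neither orders nor observations.

## 1 Learning Problems and Revision Functions

Fix a countable set of atoms, listed as $p_0,p_1,\dots$ (with repetitions if it is finite). A *valuation* is a set of atoms. An *epistemic state* is a nonempty, possibly uncountable, set $S$ of valuations, called *worlds*. For a finite set $\rho$ of atoms, let $\|\rho\|=\{t\in S:\rho\subseteq t\}$. Unions of such sets are *open*, and their complements are *closed*. No computability is assumed.

**Definition 1.1.** A *stream for* $s$ is an infinite sequence of finite sets of atoms whose union is $s$. It is *recurrent* if each atom of $s$ occurs in it infinitely often. For a finite data sequence $\sigma$, we write $\mathrm{set}(\sigma)$ for the set of atoms in it.

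Recurrent streams are the *fat texts* of learning theory.

**Definition 1.2.** A *problem* is an epistemic state $S$ with a partition into *answers*. The answer containing $s$ is $A_s$. A learning method maps finite data sequences to answers or to "?". It *solves* the problem if, on every stream for every $s\in S$, it outputs $A_s$ from some point on. $S$ is *identifiable* if its partition into singletons is solvable.

Restricting attention to recurrent streams makes no new problem solvable, since a learner with memory can repeat the data to herself.

We use two known facts about solvability. The first is the non-effective form of the criterion of Angluin (1980). $S$ is identifiable iff it is countable and each $t\in S$ has a *tell-tale*, that is, a finite $D_t\subseteq t$ such that no world $u$ satisfies $D_t\subseteq u\subsetneq t$. The second is one half of the characterization of Baltag et al. (2016). We include its proof, which is the locking argument of Blum & Blum (1975).

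**Lemma 1.3.** *In a solvable problem, $S$ is covered by countably many sets $\|\rho_k\|\setminus W_k$, with $W_k$ open, each contained in a single answer.*

*Proof.* Let $L$ solve the problem. For each of the countably many finite data sequences $\sigma$, put
$$W_\sigma=\bigcup\{\|\mathrm{set}(\sigma\tau)\| : L(\sigma\tau)\neq L(\sigma)\}.$$
If $t\in\|\mathrm{set}(\sigma)\|\setminus W_\sigma$, extend $\sigma$ to a stream for $t$. On this stream $L$ is constant from $\sigma$ on, so $A_t=L(\sigma)$. Thus each such set lies in one answer.

Suppose that $s$ belongs to none of these sets. Then every sequence true in $s$ has an extension, true in $s$, on which $L$ changes its output. Alternating such extensions with the atoms of $s$ gives a stream for $s$ on which $L$ does not converge. □

A *language* is a countable Boolean algebra of subsets of $S$ that contains every $\|\rho\|$. Its members are *sentences*. Entailment is inclusion, and a sentence is consistent if it is nonempty. The smallest language is the *propositional* one. We treat a datum $\rho$ as the sentence $\|\rho\|$.

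Let $\preceq$ be a total preorder on $S$, with smaller meaning more plausible, and let $E\subseteq S$ be nonempty. A sentence $\psi$ is *believed given* $E$ if
$$\exists w\in E\ \forall u\in E\ (u\preceq w\Rightarrow u\in\psi).$$
Plain belief is belief given $S$.

**Fact 1.4** (Grove, 1988; for orders that are not well-founded, see Baltag et al., 2016). *Let $K$ be the theory believed, and let $K*\varphi$ be the theory believed given $\varphi$ (the inconsistent theory if $\varphi$ is inconsistent). Then the eight AGM postulates hold at $K$. The same is true if further complete consistent theories are added to $S$ as worlds.*

**Definition 1.5.** A *memory-free AGM learner* consists of an initial theory $K_0$ and a function $*$ on theories and sentences that satisfies the AGM postulates. On inputs $\varphi_1,\varphi_2,\dots$ she believes $K_n=K_{n-1}*\varphi_n$, skipping inconsistent inputs. A consistent theory *gives the answer* $A$ if it contains a sentence included in $A$, or if its models in $S$ form a nonempty subset of $A$.

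The postulates constrain each theory separately, so we need to define $*$ only at the theories that occur.

## 2 Rotation

Lexicographic revision with $\varphi$ demotes every world in which $\varphi$ fails. Our policy demotes only those that stand in front of all the $\varphi$-worlds.

**Definition 2.1.** Let ${\uparrow}\varphi=\{t\in S: u\preceq t\text{ for some }u\in\varphi\}$. *Rotation* of $(S,\preceq)$ by $\varphi$ puts the worlds of ${\uparrow}\varphi$ before all others, and keeps the old order within each of the two parts.

**Proposition 2.2.** *Rotation is strongly conservative: if $\varphi$ is believed, the order does not change.*

*Proof.* Let $w$ witness the belief in $\varphi$. For any $t$, the more plausible of $t$ and $w$ is a $\varphi$-world $\preceq t$. Hence ${\uparrow}\varphi=S$. □

The power of rotation depends on the prior. We build priors from ranked lists of propositions, a device familiar from preference logic (de Jongh & Liu, 2009).

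**Definition 2.3.** A *priority list* is a sequence $V_0,V_1,\dots$ of open sets whose Boolean combinations include every $\|\rho\|$. These combinations form its language. The *code* of a world $t$ is the binary sequence whose $k$-th bit is 1 iff $t\in V_k$. The *priority prior* $\le$ orders worlds lexicographically by their codes, with 0 before 1.

Distinct worlds have distinct codes, so we identify worlds with their codes. Let $Z$ be the closure of $S$ in $\{0,1\}^{\mathbb N}$, also ordered lexicographically. Limits are always taken in this product space.

A sentence $\varphi$ depends only on the first $m$ bits, for some $m$. We write $z\models\varphi$ if the worlds that share these bits with $z$ lie in $\varphi$. In this way the elements of $Z$ are exactly the complete consistent theories, and each sentence defines a clopen subset of $Z$.

We use four elementary properties of the lexicographic order:

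- The sets $\{y:y<z\}$ and $\{y:y>z\}$ are open.
- Every nonempty closed set has a least element.
- Every nondecreasing sequence converges to its supremum.
- An element lying between two others shares their common prefix.

For nonempty $E\subseteq S$, let $\inf E$ be the least element of the closure of $E$. Put $o=\inf S$, the least element of $Z$.

**Lemma 2.4.** *Under a priority prior, the theory believed given $E$ is $\inf E$.*

*Proof.* Let $\psi$ depend on the first $m$ bits. Choose $w\in E$ whose first $m$ bits are lexicographically least. They are also the first $m$ bits of $\inf E$, and of every $u\le w$ in $E$. So whichever of $\psi$ and $\neg\psi$ holds at $\inf E$ is believed. Since the order is total, they cannot both be believed. □

For $z\in Z$ and consistent $\varphi$, define
$$z*\varphi=\begin{cases}\text{the least }y\ge z\text{ with }y\models\varphi,&\text{if there is one,}\\ \text{the least }y\text{ with }y\models\varphi,&\text{otherwise.}\end{cases}$$
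The definition immediately gives
$$\text{if }z\le y\text{ and }y\models\varphi,\text{ then }z\le z*\varphi\le y.\tag{1}$$

Let $\le_z$ be the order that lists the elements $\ge z$ first and then the elements $<z$, each part in the order $\le$. Thus $z*\varphi$ is the $\le_z$-least element satisfying $\varphi$. Call $z$ *proper* if it is the limit of a sequence of worlds $\ge z$. The element $o$ is proper, and $\le_o$ is the prior.

**Proposition 2.5.** *Let $z$ be proper and let $y=z*\varphi$. In $(S,\le_z)$, the theory believed is $z$ and the theory believed given $\varphi$ is $y$. Moreover, $y$ is proper, and rotation of $(S,\le_z)$ by $\varphi$ yields $(S,\le_y)$. Hence rotation from a priority prior is a memory-free AGM learner.*

*Proof.* The worlds $\ge z$ form a nonempty initial segment of $(S,\le_z)$ with infimum $z$. By Lemma 2.4 the theory believed is $z$.

We claim that $y$ is a limit of $\varphi$-worlds that are $\ge y$ and lie in the same part of $\le_z$ as $y$. If $y=z$, this holds because $z$ is proper and $\varphi$ is clopen. If $y\ne z$, the elements satisfying $\varphi$ that lie strictly on the same side of $z$ as $y$ form a neighbourhood of $y$. They are all $\ge y$, and $S$ is dense in $Z$. This proves the claim.

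It follows that $y$ is proper and, by Lemma 2.4, that $y$ is the theory believed given $\varphi$. It also follows that ${\uparrow}\varphi=\{t\in S:y\le_z t\}$. Moving this set to the front turns $\le_z$ into $\le_y$. The AGM postulates hold by Fact 1.4. □

**Summary** From a priority prior, the plausibility state of a rotating agent can be recovered from her beliefs. It holds no additional information about her past.

## 3 Convergence

A rotating agent may give up an observation at the very next step. The following lemma shows that she nevertheless approaches the beliefs of an agent who forgets nothing.

For a set $D$ of atoms jointly true in some world, let $z_D$ be the least element of $Z$ that satisfies all of $D$. If $D$ is finite, then $z_D=\inf\|D\|$, the theory obtained by conditioning on $D$.

**Lemma 3.1.** *Fix a priority prior.*

1. *Let $z_0=o$ and $z_n=z_{n-1}*\rho_n$, where each $\rho_n\subseteq D$ and each atom of $D$ occurs in infinitely many $\rho_n$. Then $(z_n)$ is nondecreasing and converges to $z_D$.*
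2. *If $D$ is the set of all atoms true in a world $s$, then $z_D=s$.*

*Proof.* 1. By (1) and induction, $z_{n-1}\le z_n\le z_D$. So the sequence converges to some $y\le z_D$. Each $p\in D$ holds at infinitely many $z_n$ and defines a closed subset of $Z$, so it holds at $y$. Hence $y=z_D$.

2. Let $y$ satisfy every atom of $s$, and suppose $s\in V_k$. Since $V_k$ is open, $\|\rho\|\subseteq V_k$ for some finite $\rho\subseteq s$. So $y\models V_k$. Thus $y$ has a 1 wherever $s$ does, and $y\ge s$. □

The iteration in part 1 is the scheme for finding an earliest common meeting time (Chandy & Misra, 1988). The priority prior ensures that it still works when infinitely many candidates must be passed.

**Theorem 3.2.** *For every solvable problem there is a priority prior from which rotation solves the problem on all recurrent streams. Thus memory-free, strongly conservative AGM learners are universal on recurrent streams.*

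*More precisely, each world $s$ has a* key*: a finite sequence $q_1,\dots,q_k$ of atoms of $s$ with the following property. Suppose that the inputs are sentences true in $s$, and that those at some times $n_1<\dots<n_k$ entail $q_1,\dots,q_k$ respectively. Then every belief from time $n_k$ on gives the answer $A_s$.*

*Proof.* Take a priority list consisting of all the sets $\|\{p\}\|$ and all the sets $W_k$ of Lemma 1.3. Fix $s$. By that lemma, some sentence contains $s$ and is included in $A_s$. Hence there is an $m$ such that every $z\in Z$ sharing the first $m$ bits of $s$ gives the answer $A_s$.

If $s$ contains no atoms, then $s=o$ by Lemma 3.1(2), the belief never changes, and the empty key works. Otherwise, let $q_1,q_2,\dots$ list each atom of $s$ infinitely often. Put $y_0=o$ and $y_j=y_{j-1}*q_j$. By Lemma 3.1, $y_j$ converges to $s$. Choose $k\geq1$ such that $y_k$ shares the first $m$ bits of $s$. Then every $z$ with $y_k\le z\le s$ gives the answer $A_s$.

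Now let $z_n$ be the beliefs on inputs as in the statement. By (1) they are nondecreasing and $\le s$. If $z_{n_j}\ge y_{j-1}$, then $z_{n_j}\ge y_j$ by (1), because $z_{n_j}\models q_j$. By induction, $y_k\le z_n\le s$ for all $n\ge n_k$. So $q_1,\dots,q_k$ is a key.

Every recurrent stream for $s$ presents the atoms of the key in order. □

Suppose that the inputs are the accumulated data $D_1\subseteq D_2\subseteq\cdots$ of an arbitrary stream. Then rotation produces the beliefs $z_{D_n}$, which are those of conditioning and of lexicographic revision. So Theorem 3.2 contains the earlier universality theorems for truthful positive data. The key also gives a rate of convergence.

**Corollary 3.3.** *Let the data be single atoms, drawn independently from a distribution $\mu$ with support $s$. Let $\delta=\min_j\mu(q_j)$ for a key $q_1,\dots,q_k$. The probability that some belief from time $n$ on fails to give $A_s$ is at most $k(1-\delta)^{\lfloor n/k\rfloor}$.*

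*Proof.* Take $k$ consecutive blocks of length $\lfloor n/k\rfloor$ among the first $n$ draws. It suffices that block $j$ contain $q_j$ for every $j$. □

Recurrence alone does not account for the theorem. The three-world counterexample to minimal revision (Gierasimczuk, 2010, Proposition 4.5.16) works on recurrent streams too. Nor can we use just any prior that is good for conditioning.

**Proposition 3.4.** *There is an epistemic state with a well-order that extends inclusion, from which conditioning identifies the state but rotation fails on recurrent streams.*

*Proof.* Use atoms $p,q,u_0,u_1,\dots$. Let $w_k=\{u_0,\dots,u_k,p\}$ for even $k$, and $w_k=\{u_0,\dots,u_k,q\}$ for odd $k$. Let $s$ contain all atoms, and put $w_0<w_1<\dots<s$.

Conditioning succeeds, since $w_k$ is the least world containing $u_k$, and $s$ is the only world containing both $p$ and $q$. But each single atom is true in arbitrarily late $w_k$. On a stream of single atoms, rotation therefore never reaches $s$. □

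Finally, a classical example (compare Osherson et al., 1986) shows that recurrence cannot be dropped.

**Proposition 3.5.** *There is an identifiable state on which no memory-free AGM learner converges to the complete theory of the actual world on all streams.*

*Proof.* Let $T$ be an infinite set of atoms with $q\notin T$. The worlds are $T$ and the sets $F\cup\{q\}$ for finite $F\subseteq T$. To identify them, conjecture $T$ until $q$ appears, and from then on conjecture the set of atoms seen.

Suppose a memory-free AGM learner holds the theory of $T$ after a sequence $\sigma$ true in $T$. Pick $p\in T\setminus\mathrm{set}(\sigma)$. Revising by $p$ changes nothing. So she has the same beliefs on $\sigma,\emptyset,\{q\},\emptyset,\emptyset,\dots$ as on $\sigma,\{p\},\{q\},\emptyset,\emptyset,\dots$. These are streams for different worlds. □

**Summary** With a suitable prior, neither forgetting nor strong conservatism costs any learning power, provided the evidence recurs.

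## 4 Learning in the Language of the Data

The learner of Theorem 3.2 has opinions about the sets $W_k$, which may be infinite disjunctions. One might suspect that this vocabulary does the work of a memory. For identification we can remove it.

A *scale* is a linearly ordered set $Z\supseteq S$ of valuations that has a least element, and in which every nonempty set $\{y\ge z:\rho\subseteq y\}$ has a least element $z*\rho$. A world $s$ is *accessible* if its predecessors form a finite union of intervals, on each of which some single atom of $s$ is false throughout.

**Lemma 4.1.** *Start at the least element of a scale and revise by $*$. On a recurrent stream for an accessible world $s$, the belief is eventually $s$.*

*Proof.* Property (1) holds for data, so the belief is nondecreasing and $\le s$. Suppose it lies in one of the intervals, on which the atom $q\in s$ is false. The next occurrence of $q$ leaves it beyond that interval, and it never returns. There are only finitely many intervals. □

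**Theorem 4.2.** *Every identifiable state is identified on recurrent streams by a memory-free AGM learner in the propositional language. Her entire state is one valuation.*

*Proof.* Enumerate $S$ and fix tell-tales $D_t$. A *box* is a set of valuations that is defined by prescribing the values of finitely many atoms and contains at least one world. Its *leader* is the first world in it.

*The construction.* The set of all valuations is the box of depth 0. A box $X$ of depth $d$ with leader $t$ is divided into ordered pieces in two steps.

First divide $X$ according to the values of the atoms in $\{p_0,\dots,p_d\}\cup D_t$. Order these finitely many parts lexicographically, with false before true.

Next let $X'$ be the part containing $t$, and let $r_0,r_1,\dots$ list the atoms outside $t$. Let $Y_j$ consist of the valuations in $X'$ whose first true atom on this list is $r_j$. Replace $X'$ by the pieces
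$$\{t\}<\dots<Y_2<Y_1<Y_0.$$
No world is lost, since a world of $X'$ outside all the $Y_j$ lies between $D_t$ and $t$, and so equals $t$. Discard the pieces that contain no world. The remaining pieces other than $\{t\}$ are boxes of depth $d+1$.

The successive boxes containing a world $s$ have distinct leaders, none later than $s$ in the enumeration. So $s$ becomes a singleton piece at a finite depth.

Let $Z$ consist of $S$ and the valuations that lie in boxes of every depth. Since a box of depth $d+1$ decides $p_0,\dots,p_d$, any two elements of $Z$ eventually fall into different pieces. Order them by the first division that separates them. This is a linear order.

*$Z$ is a scale.* Let $M$ be either $Z$ or a nonempty set $\{y\ge z:\rho\subseteq y\}$. We claim that a box meeting $M$ has a first piece meeting $M$. This could fail only if its leader $t$ were outside $M$ while infinitely many $Y_j$ met $M$. There are two ways for $t$ to be outside $M$:

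- If $\rho\not\subseteq t$, then $\rho$ contains some $r_i$, and $Y_j$ misses $M$ for $j>i$.
- If $t<z$, then $z$ either lies in some $Y_i$ or comes after all of them. Again almost all $Y_j$ miss $M$.

So we can descend from depth 0, always taking the first piece that meets $M$. If we reach a singleton, its element is least in $M$. Otherwise the nested boxes determine a single $y\in Z$, which is a lower bound of $M$. We have $\rho\subseteq y$, because deep boxes decide $\rho$ and meet $M$. We have $y\ge z$, because otherwise one of these boxes would lie wholly before $z$. So $y$ is least in $M$.

*Every world $s$ is accessible.* Its predecessors come from the finitely many divisions of boxes containing $s$. In each division there are finitely many earlier parts from the first step. On each of them some atom of $s$ is false, by the lexicographic ordering. If $s\in Y_j$, there is also the interval consisting of $t$ and all the $Y_i$ with $i>j$, on which $r_j\in s$ is false.

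Lemma 4.1 now gives identification. Each element of $Z$ is a complete consistent theory, since each finite fragment of it holds in some world. Fact 1.4, applied to the rotated orders $\le_z$ on $Z$, shows that $*$ extends to an AGM revision function. □

This learner may temporarily hold a theory that has no model in $S$. We next ask when that can be avoided. Call a learner *world-valued* if each of her conjectures, including the initial one, is a world, and each new conjecture is a function of the previous one and the datum. No postulates are imposed on her.

If such a learner identifies $t$ on recurrent streams, she never leaves $t$ on a datum $\rho\subseteq t$. To see this, consider a recurrent stream for $t$ in which $\rho$ occurs infinitely often.

**Theorem 4.3.** *For an identifiable state $S$, the following are equivalent.*

(a) *$S$ contains no infinite chain $t_0\supsetneq t_1\supsetneq\cdots$.*

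(b) *Rotation from some well-order identifies $S$ on recurrent streams.*

(c) *Every nonempty $T\subseteq S$ is identified on recurrent streams by a world-valued learner with conjectures in $T$.*

*Proof.* (a)⇒(b). A well-order on $S$ is a scale, and on true data rotation from it is given by $*$. So it suffices to make every world accessible. By (a), we can define $\mathrm{rank}(t)=\sup\{\mathrm{rank}(u)+1:u\in S,\ u\subsetneq t\}$. We prove by induction on $\alpha$ that every $T\subseteq S$ whose members have rank below $\alpha$ has a well-order in which all its members are accessible.

The empty set is trivial. Otherwise enumerate $T$ as $t_0,t_1,\dots$, and put
$$B_n=\{u\in T:u\subseteq t_n,\text{ and }u\not\subseteq t_m\text{ for all }m<n\}.$$
Let $e_1,\dots,e_l$ list a tell-tale of $t_n$. For $j\le l$, let $B_{n,j}$ consist of the members of $B_n$ whose first missing atom on this list is $e_j$. The remainder $B_{n,l+1}$ contains at most $t_n$.

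For $j\le l$, the members of $B_{n,j}$ have rank below $\mathrm{rank}(t_n)<\alpha$, so the induction hypothesis well-orders them. Concatenate these orders lexicographically by $(n,j)$. The result is a well-order.

Let $s\in B_{n,j}$. On each earlier $B_m$, an atom of $s\setminus t_m$ is false. On each earlier $B_{n,i}$, the atom $e_i\in s$ is false. The predecessors within $B_{n,j}$ are covered by the induction hypothesis. So $s$ is accessible.

(b)⇒(a). Let $t\subsetneq u$. On a stream for $t$ the belief stays $\le u$, by (1). Hence $t<u$, and a descending chain is impossible.

(a)⇒(c). Apply (a)⇒(b) to $T$.

(c)⇒(a). Let $T$ be a descending chain. A learner who starts at $t_n$ never leaves it on a stream for $t_{n+1}$. □

Allowing the learner to suspend judgment does not remove the obstacle.

**Proposition 4.4.** *Some identifiable state is not identified on recurrent streams by any world-valued learner, even if "?" is allowed as an additional conjecture.*

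*Proof.* Use atoms $\alpha_k,\beta_k$ for $k\ge0$. For $n\ge1$, let $a_n$ contain all atoms except $\alpha_0,\dots,\alpha_{n-1}$, and let $b_n$ contain all atoms except $\beta_0,\dots,\beta_{n-1}$. Then $\{\alpha_n\}$ and $\{\beta_n\}$ are tell-tales of $a_n$ and $b_n$.

Suppose a learner succeeds. As before, she never leaves a world on data true in it. No world is minimal under inclusion, so she starts at "?". Some atom moves her away from "?", and by symmetry we may take it to be $\alpha_k$.

No sequence of $\alpha$'s takes her from "?" to any $b_n$, for she would then be stuck there on a stream for $b_{n+1}$. So such sequences lead only to "?" or to worlds $a_n$.

Take a recurrent stream of single atoms for $b_1$. Whenever a $\beta$ is about to arrive while she is at "?", insert $\alpha_k$ first. Every $\beta$ now arrives while she is at some $a_n$, and has no effect. She therefore never reaches $b_1$. □

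**Summary** Propositional beliefs suffice for identification. In general, some intermediate beliefs must be limits of worlds rather than worlds.

## 5 Erroneous Information

To represent negative data, call $S$ *negation-closed* if for each atom $p$ there is an atom true exactly where $p$ is false. An *$m$-cell* is a class of worlds that agree on $p_0,\dots,p_{m-1}$, and $[s]_m$ is the $m$-cell of $s$. Cells are now both open and closed.

A sequence of propositional sentences is a *noisy stream for* $s$ if all but finitely many of them are true in $s$, and each atom of $s$ is entailed by infinitely many. This includes every recurrent stream that is fair in the sense of Gierasimczuk (2010, Definition 4.6.4).

An error can carry a rotating agent past the truth, and she cannot remember that it happened. A suitable prior brings her all the way round.

**Theorem 5.1.** *Every countable negation-closed state has a priority prior from which rotation identifies it on all noisy streams. Every belief along the way is a single world.*

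*Proof.* Enumerate $S$, and let the leader of a cell be its first world. Put
$$V_m=\{t: t\text{ disagrees on }p_m\text{ with the leader of }[t]_m\}.$$
Each $V_m$ is a union of $(m+1)$-cells, and so is open. By induction, two worlds share their first $m$ bits iff they share an $m$-cell. Hence this is a priority list, and its language is the propositional one.

The atoms of $s$ determine all its cells, so $s$ is the only element of $Z$ that satisfies all of them. Also, $s$ is the leader of $[s]_m$ for all large $m$. Its code therefore ends in zeros, and $s$ is the least element of one of its neighbourhoods in $Z$.

Consider the beliefs after the last error. If the second clause in the definition of $*$ is ever used, the new belief is $\le s$. By (1), that clause is then never used again. So the beliefs are eventually nondecreasing and converge to their supremum. This limit satisfies every atom of $s$, so it is $s$. Since $s$ is least in a neighbourhood, the beliefs eventually equal $s$.

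For the last claim, note that the leader of an $m$-cell has only zeros after its first $m$ bits. It is thus the least element of $Z$ with that prefix. In particular, $o$ is a world. If $y=z*\varphi\neq z$, take $m$ such that $\varphi$ depends on the first $m$ bits. Then $y$ is least among the elements with its first $m$ bits, so $y$ is a world. □

For arbitrary problems we use a different AGM function, in the spirit of distance-based revision (Lehmann, Magidor & Schlechta, 2001).

**Theorem 5.2.** *Every solvable negation-closed problem is solved on all noisy streams by a memory-free AGM learner in the propositional language.*

*Proof.* The sets of Lemma 1.3 are now closed. Call them $C_0,C_1,\dots$. The learner's states are the nonempty closed sets $K$ included in some $C_k$. Each is the set of models of its theory, so it is determined by that theory. She may start in any of them.

Let $\varphi$ be consistent. If $K\cap\varphi\neq\emptyset$, put $K*\varphi=K\cap\varphi$. Otherwise let $m$ be greatest such that $K$ lies in an $m$-cell $X$ that meets $\varphi$. It exists because $m=0$ qualifies and $\varphi$ depends on finitely many atoms. Put
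$$K*\varphi=X\cap\varphi\cap C_k,$$
where $k$ is least such that this set is nonempty.

To verify the AGM postulates, order the worlds as follows. Those in $K$ come first. Any other world $t$ is ranked by the greatest $m$ such that $K\cup\{t\}$ lies in one $m$-cell, larger $m$ being more plausible. Ties are broken by the least $k$ with $t\in C_k$. The most plausible $\varphi$-worlds are exactly those of $K*\varphi$, so Fact 1.4 applies.

Let $K_0,K_1,\dots$ be the states from the last error on, in a noisy stream for $s$. If some $K_n$ contains $s$, so do all later states, and they give the answer $A_s$. Suppose that none contains $s$. Let $k_s$ be least with $s\in C_{k_s}$. Choose $d$ such that $[s]_d$ misses $K_0$ and every $C_k$ with $k<k_s$.

*Every $K_n$ misses $[s]_d$.* This is clearly preserved by the first clause of the definition. For the second clause there are two cases.

- If $s\in X$, the chosen $k$ is at most $k_s$. It is not $k_s$, since $s\notin K_{n+1}$. So $K_{n+1}\subseteq C_k$ misses $[s]_d$.
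- If $s\notin X$, then $X$ does not include $[s]_d$. Nor is it included in $[s]_d$, since it includes $K_n$. Cells are nested or disjoint, so $X$ misses $[s]_d$.

*For each $j$, eventually $K_n\subseteq[s]_j$.* This is trivial for $j=0$. If $K_n\subseteq[s]_j$, then $[s]_j$ meets the next input, so $K_{n+1}\subseteq[s]_j$ under either clause. Some later input entails the true value of $p_j$. From then on the state lies in $[s]_{j+1}$.

Taking $j=d$ gives a contradiction. □

**Summary** On recurrent streams of positive and negative data, an agent can recover from errors without any record of what she was told.

## 6 Learning in Groups

In dialogues between agents with a common prior, agreement need not reflect the pooled information (Geanakoplos & Polemarchakis, 1982; for agreement under plausibility orders, see Dégremont & Roy, 2012). With a priority prior, an exchange of beliefs does reflect it.

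An agent with true data always has a belief $\le s$. A listener can therefore safely adopt any belief of such an agent that is later than her own. Against liars we use the familiar device of requiring $f+1$ confirmations (Koo, 2004).

**Definition 6.1.** A *group* is a finite set of agents, each with a set of *informants* among the others. Some agents are liars, who may announce any element of $Z$ to anyone at any time. Each honest agent has at most $f$ lying informants. She starts with the belief $o$ and takes two kinds of step, with arbitrary timing.

- She *observes* a true datum $\rho$, and replaces her belief $z$ by $z*\rho$. Every atom that she observes, she observes infinitely often.
- Infinitely often she *listens* to the current beliefs of her informants. She replaces $z$ by the maximum of $z$ and the $(f+1)$-th largest belief announced, if there is one.

An atom is *well attested* if all honest agents can be reached by starting with its honest observers and repeatedly adding an honest agent who has $f+1$ informants already reached.

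An agent who stores her own observations can supply the repetitions herself, so the definition also covers ordinary streams. For $f=0$, every observed atom is well attested in any strongly connected network.

**Theorem 6.2.** *Let a group share a priority prior. Let $D$ be the set of atoms observed by honest agents, and suppose that each is well attested. Then the belief of every honest agent converges, sentence by sentence, to the pooled belief $z_D$. If the prior is that of Theorem 3.2 and $D=s$, every honest agent gives the answer $A_s$ from some point on.*

*Proof.* Honest beliefs are nondecreasing. They also stay $\le z_D$. For observations this follows from (1). For listening, one of the $f+1$ largest announcements is honest. If $D$ is empty, we are done.

Otherwise let $q_1,q_2,\dots$ list each atom of $D$ infinitely often, and put $y_0=o$ and $y_j=y_{j-1}*q_j$. We show by induction on $j$ that eventually all honest beliefs are $\ge y_j$.

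Suppose they are all $\ge y_{j-1}$. When an honest observer of $q_j$ next observes it, her belief becomes $\ge y_j$, by (1). Once $f+1$ honest informants of an honest agent have beliefs $\ge y_j$, her next listening step brings her there too. Since $q_j$ is well attested, this eventually reaches every honest agent.

By Lemma 3.1, $y_j$ converges to $z_D$. The honest beliefs eventually lie between $y_j$ and $z_D$, so they converge to $z_D$ too. If $D=s$, then $z_D=s$, and they eventually contain a sentence included in $A_s$. □

The prior depends only on the problem. It does not depend on the network, on $f$, or on who observes what.

In a complete network, $f+1$ honest observers of each atom suffice, and no protocol can manage with $f$ in general. With worlds $\emptyset$ and $\{p\}$, the other agents cannot distinguish $f$ honest observers of $p$ from $f$ liars imitating them.

Theorem 6.2 also reaches problems that no exchange of mere answers can solve.

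**Proposition 6.3.** *Let two agents receive the $n$-th bits of infinite binary sequences $x$ and $y$, respectively, in round $n$. The question whether $x=y$ is solvable from their pooled data. No deterministic protocol in which they announce only "equal", "unequal" or "?" makes both converge to the right answer.*

*Proof.* With pooled data, answer "equal" until a difference appears. In a successful protocol every transcript is eventually constant, so there are only countably many transcripts. Hence $(x,x)$ and $(x',x')$ have the same transcript for some $x\ne x'$. By induction on the rounds, $(x,x')$ has that transcript too, and its final answer is wrong. □

## 7 Conclusions and Perspectives

When evidence recurs, revision of belief sets in the original AGM sense is as powerful as any learning method. One strongly conservative policy matches the identifying power of lexicographic revision on positive data, on positive and negative data, and under finitely many errors. The reported conflict between conservatism and learning power thus has two sources. One is specific to minimal revision. The other, which no memory-free learner escapes, is evidence that does not return.

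Several questions remain. Our priors depend on the problem and need not be computable, and we have not tried to minimize the length of keys. Section 5 uses negative data, and we do not know exactly which states admit memory-free error correction from positive data alone. Finally, Theorem 6.2 tolerates false testimony but assumes that honest agents observe truly. When they can be mistaken, an error may go on circulating after its author has withdrawn it. It remains open which networks of memory-free agents can recover from that.
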